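\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\verts}{vert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title[Optimal stencils for the infinite group problem]
{Interpolation in the $k$-Row Infinite Group Problem:\\ The Optimal Stencil Exponent}
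\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For one and two rows, interpolation over a triangulation turns every minimal
function of a finite group problem into a minimal function of the
Gomory--Johnson infinite group problem. We determine how many grid values such
a procedure must read when there are $k$ rows. Consider local, measurable,
translation-invariant rules that reproduce constants and whose stencils do not
depend on the data. Every such rule that preserves minimality, linear or not,
reads at least $(4/3)^{k/2}$ values on average. The exponent is sharp: there is
a linear interpolation operator with continuous piecewise linear output that
preserves minimality and reads at most $(4/3)^{k/2+o(k)}$ values at every
point. We also show that for $k\ge3$ no triangulation with the grid as its
vertex set and with cells of diameter at most $10^{-5}$ preserves minimality.
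For these triangulations this answers a question of Basu, Hildebrand and
K\"oppe in the negative.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The infinite group problem of Gomory and Johnson~\cite{GJ} supplies cutting
planes for integer programs in the form of functions that are evaluated on the
columns of a simplex tableau. Its finite counterpart is a polyhedral problem,
whose strong inequalities can be found by computation. Interpolation connects
the two: a function computed once on a grid becomes a cut-generating function
for arbitrary columns. This is well understood for one and two rows. The
present paper determines the cost of interpolation for $k$ rows.

\subsection{Minimal functions and interpolation}
Let $G$ be $\R^k$ or a grid $\frac1q\Z^k$, and let $f\in G\setminus\Z^k$. A
function $\pi\colon G\to\R_+$ is \emph{valid} for the group problem
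$R_f(G,\Z^k)$ if $\sum_i\pi(x_i)\ge1$ for all finite sequences with
$\sum_ix_i\in f+\Z^k$. A valid function is \emph{minimal} if no other valid
function lies below it, and \emph{extreme} if it is not the midpoint of two
distinct valid functions.

\begin{theorem}[Gomory and Johnson \cite{GJ}; see {\cite[Theorem 2.6]{survey}}]
\label{thm:GJ}
A function $\pi\colon G\to\R_+$ is minimal if and only if it vanishes on
$\Z^k$, is subadditive, and satisfies the symmetry condition
$\pi(x)+\pi(f-x)=1$ for all $x\in G$.
\end{theorem}

Under the symmetry condition, subadditivity is equivalent to
\begin{equation}\label{eq:three}
\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1\qquad\text{whenever }x_1+x_2+x_3=f .
\end{equation}

For $k=1$, the piecewise linear interpolant of a minimal function on a grid is
minimal on $\R$~\cite{GJ}. Basu, Hildebrand and K\"oppe~\cite{BHK3} proved the
same for $k=2$ and the standard triangulation, which is cut out by the lines on
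which one of the two coordinates, or their sum, lies in $\frac1q\Z$. Their
survey presents these results as \cite[Theorems 8.3 and 8.8]{survey} and asks
whether they extend to other triangulations and higher dimensions
\cite[Open question 8.9]{survey}.

A triangulation computes each value from at most $k+1$ grid values. Products of
the one- and two-row schemes work in every dimension, but they use $2^k$ and
about $3^{k/2}$ values. We locate the truth between these extremes.

\subsection{Local rules and the main results}
Our lower bound covers procedures that need not be linear, continuous or
monotone.

\begin{definition}\label{def:rule}
A \emph{local rule} of radius $r\in\N$ assigns to each $x\in\R^k$ a
\emph{stencil} $S_x\subseteq\Z^k\cap(x+[-r,r]^k)$ and a map
$F_x\colon[0,1]^{\Z^k}\to\R$ such that $F_x(g)$ depends only on $g|_{S_x}$, and:
\begin{enumerate}[(R1)]
\item $F_x(g)=c$ if $g$ is the constant $c$;
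\item $S_{x+v}=S_x+v$ and $F_{x+v}(g)=F_x(g(\cdot+v))$ for all $v\in\Z^k$;
\item $x\mapsto S_x$ is measurable, and so is $x\mapsto F_x(g)$ for each $g$.
\end{enumerate}
The rule sends $\pi\colon\frac1q\Z^k\to[0,1]$ to the function
$\hat\pi(x)=F_{qx}(\pi(\cdot/q))$ on $\R^k$. It \emph{preserves minimality} if,
for all $q$ and $f$, it sends minimal functions for $R_f(\frac1q\Z^k,\Z^k)$ to
minimal functions for $R_f(\R^k,\Z^k)$.
\end{definition}

A condition such as (R1) is needed: by \eqref{eq:three}, assigning the value
$\frac12$ to every point off the grid preserves minimality.

\begin{theorem}[Lower bound]\label{thm:lower}
Every local rule that preserves minimality satisfies
\[
\int_{[0,1)^k}|S_x|\,dx\ \ge\ (4/3)^{k/2}.
\]
\end{theorem}

The exponent is attained by rules of a very restricted kind.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $k$ there is a continuous piecewise linear function
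$\varphi\colon\R^k\to\R_+$ of compact support such that
\begin{equation}\label{eq:interp}
\hat\pi(x)=\sum_{u\in\Z^k}\varphi(qx-u)\,\pi(u/q)
\end{equation}
is a local rule with the following properties. It preserves minimality,
reproduces affine functions, and satisfies $\hat\pi=\pi$ on $\frac1q\Z^k$. As
$k\to\infty$, the number of nonzero coefficients in \eqref{eq:interp} is at
most $(4/3)^{k/2+o(k)}$, uniformly in $x$.
\end{theorem}

Both conclusions of \cite[Theorem 8.8]{survey} therefore hold in every
dimension, for a suitable space of piecewise linear functions.

\begin{corollary}
Let $f\in\frac1q\Z^k\setminus\Z^k$ and let $\hat\pi$ be given by
\eqref{eq:interp}. Then $\hat\pi$ is minimal if and only if $\pi$ is minimal.
If $\hat\pi$ is extreme, then $\pi$ is extreme.
\end{corollary}

\begin{proof}
Restriction preserves minimality by Theorem~\ref{thm:GJ}. If a minimal $\pi$ is
the midpoint of two distinct valid functions, then these are minimal. Their
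interpolants are distinct minimal functions with midpoint $\hat\pi$.
\end{proof}

The complex on which $\hat\pi$ is piecewise linear has vertices off the grid.
Triangulations without additional vertices fail already for three rows.
Following \cite{survey}, let $\Delta\T$ be the complex of the polytopes
$\{(x,y)\mid x\in I,\ y\in J,\ x+y\in K\}$ with $I,J,K\in\T$.

\begin{theorem}[Triangulations]\label{thm:tri}
Let $k\ge3$ and let $\T$ be a triangulation of $\R^k$ with
$\verts(\T)=\frac1q\Z^k$.
\begin{enumerate}[\rm(i)]
\item If all cells have $\ell_\infty$-diameter at most $10^{-5}$, then for
every $f\in\frac1q\Z^k\setminus\Z^k$ some minimal function for
$R_f(\frac1q\Z^k,\Z^k)$ has an interpolant over $\T$ that is not subadditive.
\item Whatever the size of the cells, $\Delta\T$ has a vertex outside
$\frac1q\Z^k\times\frac1q\Z^k$.
\end{enumerate}
\end{theorem}

By (ii), the hypothesis of the decomposition lemma \cite[Lemma 3.14]{survey},
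on which the extremality procedure of \cite[Section 7.1]{survey} rests, can be
met only for $k\le2$.

\subsection{Relation to earlier work}
The positive results on interpolation over triangulations that we know of
concern $k\le2$. Hildebrand, K\"oppe and Xu~\cite{HKX} give an extremality test
on the standard planar triangulation, and K\"oppe and Zhou~\cite{KZ} extend
extreme functions from cyclic groups to $\R$. For general $k$, Johnson's
fill-in~\cite{Johnson} gives subadditive extensions, which need not be
symmetric. The closest work is that of Lebair and Basu~\cite{LB}. They
interpolate over the Freudenthal triangulation and restore subadditivity by
mixing with a function that has slack. This approximates a given continuous
minimal function, but does not extend arbitrary grid data. We know of no earlier
lower bound on stencils and no upper bound better than the product schemes.

Several ideas below are borrowed. Minimal functions that equal $\frac12$ at most
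points appear in \cite{BHM,LB}. The two substantial results that we use are the
sharp Young inequality \cite{Beckner,BL} and the smooth lattice coverings of
Ordentlich, Regev and Weiss~\cite{ORW}. The number $(4/3)^{k/2}$ is also the
list size of the heuristic lattice sieve of Nguyen and Vidick~\cite{NV}, where
it comes from the same intersection of two balls. Theorem~\ref{thm:tri} reduces
to the classical fact that the Fano plane is not representable over
$\R$~\cite{Whitney}. Couplings with constant sum are studied in risk theory as
joint mixes~\cite{WW}. Our way of correcting an approximate coupling is in the
spirit of the absorbing method~\cite{RRS}.

\subsection{Outline of the paper}
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and
Section~\ref{sec:tri} proves Theorem~\ref{thm:tri}. Section~\ref{sec:round}
relates linear interpolation to randomized rounding and gives a piecewise linear
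rule in every dimension. Section~\ref{sec:upper} reduces the stencil to the
optimal exponent. Throughout, $Q_R$ is the set of integer vectors of
$\ell_\infty$-norm at most $R$, in the dimension at hand.

\section{The lower bound}\label{sec:lower}

\subsection{Minimal functions with prescribed local values}
For $A\subseteq\Z^k$, let $\chi^t_A$ be the function equal to $t$ on $A$ and to
$\frac12$ elsewhere.

\begin{lemma}\label{lem:plant}
Let $L\ge4$, $R\ge1$ and $q>54L^4R$ be integers, let $t=1/L$, and let
$f\in\frac1q\Z^k\setminus\Z^k$. There are $c_1,c_2\in\Z^k$ such that for all
$A_1,A_2\subseteq Q_R$, some minimal function $\pi$ for
$R_f(\frac1q\Z^k,\Z^k)$ satisfies
\[
\pi\Bigl(\frac{c_j+u}q\Bigr)=\chi^t_{A_j}(u)\quad(j=1,2),\qquad
\pi\Bigl(\frac{c_1+c_2+u}q\Bigr)=\chi^{2t}_{A_1+A_2}(u)
\qquad\text{for all }u\in Q_R .
\]
\end{lemma}

\begin{proof}
We work in $(\Z/q\Z)^k$ with right-hand side $\bar f=qf\neq0$. Choose $c_1,c_2$
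such that
\begin{equation}\label{eq:generic}
ac_1+bc_2\notin\{0,\bar f\}+Q_{LR}
\qquad\text{for all integer pairs }(a,b)\ne(0,0)\text{ with }|a|,|b|\le L .
\end{equation}
Such a choice exists. For uniformly random $c_1,c_2$, the first coordinate of
$ac_1+bc_2$ takes each value with probability at most $L/q$. So
\eqref{eq:generic} fails with probability at most
$2(2L+1)^2(2LR+1)L/q\le54L^4R/q<1$.

Let $\theta(w)\in[0,\infty]$ be $t$ times the least number of elements of
$(c_1+A_1)\cup(c_2+A_2)$, with repetition, that sum to $w$. Then $\theta$ is
subadditive and $\theta(0)=0$. A sum of $a$ elements of the first kind and $b$
of the second, with $a+b<L$, lies in $ac_1+bc_2+Q_{(L-1)R}$. Hence
\eqref{eq:generic} gives $\theta(\bar f)\ge1$, and for $u\in Q_R$ it gives the
following.
\begin{itemize}
\item $\theta(c_j+u)$ equals $t$ if $u\in A_j$, and is at least $1$ otherwise.
\item $\theta(c_1+c_2+u)$ equals $2t$ if $u\in A_1+A_2$, and is at least $1$
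otherwise.
\item $\theta(\bar f-w)\ge1$ for $w\in\{c_1+u,\ c_2+u,\ c_1+c_2+u\}$.
\end{itemize}
Since $\theta(\bar f)\ge1$, we have $1-\theta(\bar f-w)\le\theta(w)$ for all
$w$. Let $\pi(w/q)$ be the number between these two bounds that is closest to
$\frac12$. Then $\pi$ takes values in $[0,1]$, vanishes on $\Z^k$, is symmetric,
and has the prescribed values.

It remains to check \eqref{eq:three} for $w_1+w_2+w_3=\bar f$. This is clear
unless two of the three values are below $\frac12$, say the first two. These
then equal $\theta(w_1)$ and $\theta(w_2)$, and the third is at least
$1-\theta(w_1+w_2)\ge1-\theta(w_1)-\theta(w_2)$.
\end{proof}

\subsection{Decisive sets}
We use the following case of the sharp Young inequality.

\begin{theorem}[Beckner \cite{Beckner}, Brascamp and Lieb \cite{BL}]
\label{thm:young}
For nonnegative $g_1,g_2,g_3\in L^{3/2}(\R^k)$,
\[
\iint g_1(a)\,g_2(b)\,g_3(a+b)\,da\,db\le
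(3/4)^{k/2}\,\|g_1\|_{3/2}\|g_2\|_{3/2}\|g_3\|_{3/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\int_{[0,1)^k}|S_x|\,dx$. For $0<t\le\frac14$, call $W\subseteq S_x$
\emph{$t$-decisive at $x$} if $F_x(\chi^t_W)\le t$. By (R1), the set $S_x$ is
$t$-decisive and the empty set is not. Let $W^t_x$ be a $t$-decisive set of
least size. We break ties by a fixed order for $x\in[0,1)^k$ and extend by
integer translations, so that $W_x^t$ is measurable in $x$. Put
$w_t=\int_{[0,1)^k}|W^t_x|\,dx$. Then $1\le w_t\le s$.

\step{Step 1. Decisive sets add.}
Let $t=2^{-j}$ with $j\ge3$, and let $x,y\in[0,1)^k$. Apply
Lemma~\ref{lem:plant} with $R=r+2$, a large $q$, $A_1=W_x^t$ and $A_2=W_y^t$.
The stencils at $x$, $y$ and $x+y$ lie in $Q_R$. By (R2), subadditivity of
$\hat\pi$ at $(c_1+x)/q$ and $(c_2+y)/q$ reads
\[
F_{x+y}\bigl(\chi^{2t}_{A_1+A_2}\bigr)\le
F_x(\chi^t_{A_1})+F_y(\chi^t_{A_2})\le2t .
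\]
Thus $(A_1+A_2)\cap S_{x+y}$ is $2t$-decisive at $x+y$, and so
\begin{equation}\label{eq:count}
|W^{2t}_{x+y}|\le
\bigl|\{(u,v)\in W^t_x\times W^t_y\mid u+v\in S_{x+y}\}\bigr| .
\end{equation}

\step{Step 2. Integration.}
The map $(x,u)\mapsto x-u$ is a measure-preserving bijection from
$[0,1)^k\times\Z^k$ to $\R^k$. Hence $\mathcal S=\{x-u\mid u\in S_x\}$ has
volume $s$, and $\mathcal W=\{x-u\mid u\in W^t_x\}$ has volume $w_t$. Integrate
\eqref{eq:count} over $x,y\in[0,1)^k$. By periodicity and
Theorem~\ref{thm:young},
\[
w_{2t}\le\iint1_{\mathcal W}(a)1_{\mathcal W}(b)1_{\mathcal S}(a+b)\,da\,db
\le(3/4)^{k/2}w_t^{4/3}s^{2/3}\le(3/4)^{k/2}s\cdot w_t .
\]
Iterating gives $1\le w_{1/4}\le\bigl((3/4)^{k/2}s\bigr)^{j-2}s$ for all
$j\ge3$. Therefore $(3/4)^{k/2}s\ge1$.
\end{proof}

\begin{remark}
The proof uses only that $\hat\pi$ is subadditive, and it needs this only for
infinitely many $q$, with one right-hand side for each.
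\end{remark}

\section{Triangulations and the Fano plane}\label{sec:tri}

In this section we scale $\T$ so that its vertex set is $\Z^k$. Let $V(x)$ be
the vertex set of the face that contains $x$ in its relative interior.

\begin{lemma}\label{lem:fano}
Let $c_1,c_2\in\Z^k$ and $D\ge1$. Suppose that
\begin{equation}\label{eq:closure}
V(c_1+c_2+x+y)\subseteq V(c_1+x)+V(c_2+y)
\qquad\text{whenever }x,y,x+y\in[-D,D]^k .
\end{equation}
Then $k\le2$. Moreover, $V(c_1+x+v)=V(c_1+x)+v$ whenever $v\in Q_D$ and
$x,x+v\in[-D,D]^k$.
\end{lemma}

\begin{proof}
Put $c_3=c_1+c_2$ and $V_j(x)=V(c_j+x)-c_j$. For integral $y=v$, the hypothesis
says $V_3(x+v)\subseteq V_1(x)+v$. Equality holds, because $x+v$ lies in the
convex hull of the left side and in the relative interior of the simplex spanned
by the right side. The same applies to $V_2$. Taking $v=0$ gives $V_1=V_2=V_3$
on the box, and the second assertion follows.

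Let $x\in\{0,\pm\frac12\}^k$ be nonzero. Then
$0\in V_1(x)+V_1(-x)=V_1(x)+V_1(x)-2x$. So $x$ is the midpoint of two elements
of $V_1(x)$, and therefore $V_1(x)=\{x\pm z/2\}$ for an integer vector
$z\equiv2x\pmod2$. Up to sign, $z$ depends only on the class $a$ of $2x$ modulo
$2$; call it $z_a$. For distinct nonzero $a,b\in\{0,1\}^k$, apply
\eqref{eq:closure} to $x=a/2$ and $y=-b/2$. This gives
\[
z_{a+b}=\pm z_a\pm z_b\qquad(\text{indices modulo }2).
\]

Suppose $k\ge3$, and index the classes by their supports. The vectors
$z_1,z_2,z_3$ are linearly independent, since they are so modulo $2$. Choose
signs such that $z_{12}=z_1+z_2$ and $z_{13}=z_1+z_3$. From
$z_{123}=\pm z_{12}\pm z_3=\pm z_{13}\pm z_2$ we get
$z_{123}=\pm(z_1+z_2+z_3)$. From $z_{23}=\pm z_{123}\pm z_1=\pm z_2\pm z_3$ we
get $z_{23}=\pm(z_2+z_3)$. But $z_{23}=\pm z_{12}\pm z_{13}$ equals
$\pm(z_2-z_3)$ or $\pm(2z_1+z_2+z_3)$, a contradiction.
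\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
(i) Suppose that all interpolants are subadditive. Let $r\le10^{-5}q$ be the
largest diameter of a scaled cell. Lemma~\ref{lem:plant} applies with $L=5$ and
$R=r+1$, because $54\cdot5^4\cdot2r<q$. Given $x,y$ with
$x,y,x+y\in[-1,1]^k$, take $A_1=V(c_1+x)-c_1$ and $A_2=V(c_2+y)-c_2$. The
scaled interpolant equals $\frac15$ at $c_1+x$ and at $c_2+y$, so it is at most
$\frac25$ at their sum. The grid values on $c_1+c_2+Q_R$ are $\frac25$ on
$c_1+c_2+A_1+A_2$ and $\frac12$ elsewhere. Hence \eqref{eq:closure} holds with
$D=1$, contradicting Lemma~\ref{lem:fano}.

(ii) Suppose that all vertices of the scaled complex $\Delta\T$ are integral.
Given $x,y$, let $I,J,K$ be the faces with vertex sets $V(x)$, $V(y)$, $V(x+y)$.
Then $(x,y)$ is a convex combination of integer pairs $(u,v)$ with $u\in I$,
$v\in J$ and $u+v\in K$. The integer points of a face are its vertices. Every
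vertex of $K$ occurs as some $u+v$, because $x+y$ lies in the relative interior
of $K$. So \eqref{eq:closure} holds with $c_1=c_2=0$, again a contradiction.
\end{proof}

\begin{remark}[Two rows]
Let $\T$ be a triangulation of $\R^2$ with vertex set $\Z^2$ that is periodic
modulo $N\Z^2$. Suppose that interpolation over $\frac1q\T$ preserves minimality
for infinitely many $q$. The proof of (i) with $R=r+N+1$ gives
\eqref{eq:closure} with $D=N+1$, so $\T$ is invariant under $\Z^2$. Its
triangles are unimodular. After a change of lattice basis, $\T$ therefore
contains all integer translates of $\conv\{(0,0),(1,0),(0,1)\}$, and these
determine the other cells. Thus $\T$ is the standard triangulation up to
$\mathrm{GL}_2(\Z)$.
\end{remark}

\section{Linear interpolation as randomized rounding}\label{sec:round}

\subsection{Couplings and roundings}
All measures below have finite support. We write $\delta_u$ for a unit mass,
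$\|E\|=\sum_u|E(u)|$, $\check E(u)=E(-u)$, and $*$ for convolution. A
\emph{triple} always means three vectors with sum zero. A \emph{signed coupling}
is a signed measure on integer triples, and a \emph{coupling} is a nonnegative
one. Three signed measures are \emph{compatible} if they have equal total masses
and their first moments sum to zero. The marginals of a signed coupling are
compatible.

\begin{definition}
Let $X$ be $\R^k$ or $\frac1m\Z^k$. A \emph{rounding} on $X$ is a family
$(\mu_x)_{x\in X}$ of probability distributions on $\Z^k$, with
$\supp\mu_x-x$ uniformly bounded, such that:
\begin{enumerate}[(P1)]
\item $\mu_{x+v}=\mu_x*\delta_v$ for $v\in\Z^k$, and $\mu_{-x}=\check\mu_x$;
\item $\mu_x$ has mean $x$;
\item for every triple $(x_1,x_2,x_3)$ in $X$, some coupling has the marginals
$\mu_{x_1},\mu_{x_2},\mu_{x_3}$.
\end{enumerate}
The rounding is \emph{interpolating} if $\mu_0=\delta_0$.
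\end{definition}

\begin{lemma}\label{lem:roundrule}
Let $\mu$ be an interpolating rounding on $\R^k$ and $\varphi(x)=\mu_x(0)$. Then
\eqref{eq:interp} extends $\pi$, reproduces affine functions, and sends minimal
functions to minimal functions.
\end{lemma}

\begin{proof}
The value $\hat\pi(x)$ is the expectation of $\pi(u/q)$ for $u\sim\mu_{qx}$.
This gives the first two claims. Symmetry follows from (P1). For subadditivity,
take the expectation of $\pi(u_1/q)+\pi(u_2/q)\ge\pi(-u_3/q)$ under a coupling
for $(qx,qy,-qx-qy)$.
\end{proof}

By (P1), it suffices to verify (P3) when $x_1,x_2\in[-\frac12,\frac12]^k$, so
that all $x_j$ lie in $[-1,1]^k$. If $\mu_0=\delta_0$ and some $x_j$ is
integral, then (P3) follows from (P1). Three operations produce new roundings
from old ones.
\begin{itemize}
\item \emph{Products.} Round groups of coordinates independently, and take
products of couplings.
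\item \emph{Pinning.} Replace $\mu_v$ by $\delta_v$ for all $v\in\Z^k$.
\item \emph{Composition.} If $\lambda$ is a rounding on $\R^k$ and $\mu$ is one
on $\frac1m\Z^k$, then $x\mapsto\sum_v\lambda_{mx}(v)\mu_{v/m}$ is a rounding on
$\R^k$. Its couplings are sampled in two stages.
\end{itemize}

The basic example is the \emph{multi-affine rounding} $\beta$. For $k=1$, it
rounds $x$ up with probability equal to the fractional part of $x$, and down
otherwise. If the fractional parts of a triple sum to $1$, a coupling rounds
exactly one entry up. If they sum to $2$, it rounds exactly one entry down. For
general $k$, take the product.

\subsection{Two tools for correcting marginals}
The first tool shows that compatibility is the only linear obstruction.

\begin{lemma}\label{lem:linear}
Compatible signed measures $E_1,E_2,E_3$ on $Q_R\subseteq\Z^k$, $R\ge1$, are the
marginals of a signed coupling $\Theta$ on $Q_R^3$ with
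$\|\Theta\|\le5kR\sum_j\|E_j\|$.
\end{lemma}

\begin{proof}
Write $[u]_j$ for a unit mass at $u$ in the $j$-th marginal, and $\mathbf e_i$
for the unit vectors. Let $j\ne l$ and $u,u+\mathbf e_i\in Q_R$. The difference
of the triples $(u+\mathbf e_i,0,-u-\mathbf e_i)$ and
$(u,\mathbf e_i,-u-\mathbf e_i)$, with their first two entries in positions $j$
and $l$, has the marginals
\[
[u+\mathbf e_i]_j-[u]_j-([\mathbf e_i]_l-[0]_l).
\]
Put $D_i=[\mathbf e_i]_1-[0]_1$. Then $[u+\mathbf e_i]_j-[u]_j-D_i$ is realized
with norm at most $4$: for $j\neq1$ take $l=1$, and for $j=1$ subtract the case
$u=0$. Summing along a shortest lattice path realizes
$[u]_j-[0]_j-\sum_iu_iD_i$ with norm at most $4kR$. Multiply by $E_j(u)$ and sum
over $u$ and $j$. By compatibility the terms $D_i$ cancel, and the terms $[0]_j$
are cancelled by a multiple of the triple $(0,0,0)$.
\end{proof}

The second tool is a positive coupling that can absorb small signed ones. Let
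$\Psi_N$ be the counting measure on the triples in $Q_N^3$. Its three marginals
equal $\kappa_N(u)=\prod_i(2N+1-|u_i|)$ on $Q_N$. Given a triple $(x_j)$ in
$[-1,1]^k$, let $\Xi$ be a coupling of the $\beta_{x_j}$; it is supported on
$Q_1^3$. Then
\begin{equation}\label{eq:reservoir}
\Psi_N*\Xi\ \text{ has the marginals }\kappa_N*\beta_{x_j}
\text{ and equals $1$ on every triple in }Q_{N-1}^3 .
\end{equation}

\subsection{A piecewise linear rounding in every dimension}

\begin{proposition}\label{prop:PL}
For every $k$ there is an interpolating rounding $\lambda$ on $\R^k$ such that
$x\mapsto\lambda_x$ is continuous piecewise linear and
$\supp\lambda_x\subseteq x+[-6,6]^k$.
\end{proposition}

\begin{proof}
Let $\kappa$ be $\kappa_4$ normalized to mass $1$, and let
$\sigma_x=\kappa*\beta_x$. Constants in this proof depend on $k$.

\step{Step 1. Stability.}
We claim that for some $\eta>0$ the following holds. If $(x_j)$ is a triple in
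$[-1,1]^k$, and $p_1,p_2,p_3$ are compatible distributions on $Q_5$ with
$\|p_j-\sigma_{x_j}\|\le\eta$, then the $p_j$ are the marginals of a coupling.

Start with $\Psi_4*\Xi$, normalized to mass $1$, and multiply the weight of each
triple by $\prod_j\min\{1,p_j(u_j)/\sigma_{x_j}(u_j)\}$. This removes mass at
most $3\eta$ and leaves marginals bounded above by the $p_j$. Make up each
deficit at a point outside $Q_3$ by a triple whose other two entries lie in
$Q_3$. The remaining errors are compatible, supported on $Q_3$, and of norm
$O(\eta)$. Correct them by Lemma~\ref{lem:linear}. By \eqref{eq:reservoir}, the
weights on $Q_3^3$ stay positive if $\eta$ is small.

\step{Step 2. A piecewise linear approximation.}
Let $\ell(x)=\frac12\sum_i(x\cdot\mathbf e_i)
(\delta_{\mathbf e_i}-\delta_{-\mathbf e_i})$. For $x\in\frac1m\Z^k$ put
$\alpha_x=\sigma_x$, except that $\alpha_x=\kappa+\ell(x)$ when
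$\|x\|_\infty\le1/m$, and correspondingly at the integer translates of these
points. Interpolate $x\mapsto\alpha_x$ over the Freudenthal triangulation of
$\frac1m\Z^k$. This triangulation subdivides the grid cubes and is invariant
under negation and grid translations.

For large $m$, the $\alpha_x$ are distributions that satisfy (P1), (P2) and
$\|\alpha_x-\sigma_x\|\le\eta/2$. They are supported on $Q_5$ for
$x\in[-1,1]^k$. By Step~1, $\alpha$ is a rounding. Moreover
$\alpha_x=\kappa+\ell(x)$ for all $\|x\|_\infty\le1/m$, and
$\|\alpha_x-\alpha_y\|\le C\|x-y\|_\infty$ for some $C$.

\step{Step 3. Making it interpolating.}
Choose $0<h\le1/(2m)$ with $Ch\le\min\{1,\eta/4\}$. For an integer point $v$
nearest to $x$, put
\[
t(x)=\min\{1,\|x-v\|_\infty/h\},\qquad
\lambda_x=\alpha_x+(1-t(x))(\delta_v-\alpha_v).
\]
This family is continuous piecewise linear, satisfies (P1) and (P2), and has the
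required support. We have $\lambda_0=\delta_0$, and
$\lambda_x=(1-t)\delta_0+t\alpha_{x/t}\ge0$ when $\|x\|_\infty=th$ with
$0<t\le1$. For (P3), order the triple so that $t_j=t(x_j)$ is nondecreasing. The
cases $t_1=0$ and $t_1=1$ are clear, so let $0<t_1<1$.

Suppose first that $t_2<1$. After a translation, $x_j=t_jy_j$ with
$\|y_j\|_\infty=h$ for $j=1,2$. Then $t_3\le t_1+t_2$, and
$\lambda_{x_j}=(1-t_j)\delta_0+t_j\kappa+\ell(x_j)$ for all three $j$. Hence
$(\lambda_{x_1},\lambda_{x_2},\lambda_{x_3})$ is the convex combination
\begin{multline*}
(1-t_3)(\delta_0,\delta_0,\delta_0)
+(t_3-t_2)(\alpha_{y_1},\delta_0,\alpha_{-y_1})
+(t_3-t_1)(\delta_0,\alpha_{y_2},\alpha_{-y_2})\\
+(t_1+t_2-t_3)(\alpha_{y_1},\alpha_{y_2},\alpha_{-y_1-y_2}),
\end{multline*}
and each term has a coupling.

Suppose now that $t_2=t_3=1$, and write $t=t_1$. After a translation,
$\|x_1\|_\infty=th$ and all $x_j\in[-1,1]^k$. The pointwise minimum of
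$\alpha_{x_2}$ and $\alpha_{-x_3}$ has mass at least $1-Cth\ge1-t$. Let $\gamma$
be its normalization. Then $(1-t)\gamma$ lies below both distributions, and
$\gamma$ is within $2Cth$ of both. Therefore
\[
(\lambda_{x_1},\lambda_{x_2},\lambda_{x_3})
=(1-t)(\delta_0,\gamma,\check\gamma)+t(p_1,p_2,p_3),
\]
where the $p_j$ are compatible distributions on $Q_5$ with
$\|p_j-\alpha_{x_j}\|\le2Ch\le\eta/2$. Step~1 completes the proof.
\end{proof}

\section{Construction of a rounding with the optimal exponent}\label{sec:upper}

\subsection{A roadmap}
We first work in a large dimension $d$ and put $\eps=d^{-3}$.
\begin{enumerate}
\item A smooth lattice covering gives distributions with about $(4/3)^{d/2}$
support points that can be coupled up to a relative error $\eps$.
\item Adding widely spread mass of order $\eps$ makes the couplings exact.
\item In a product of many such blocks, few blocks use the added mass. We
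discard the outcomes in which many do, and repair the couplings.
\item Composition with Proposition~\ref{prop:PL} makes the result piecewise
linear.
\end{enumerate}

\subsection{Approximate couplings with small support}
The following is \cite[Theorem 1.3]{ORW} for the Euclidean ball and failure
probability $\frac12$.

\begin{theorem}[Ordentlich, Regev and Weiss \cite{ORW}]\label{thm:ORW}
Let $d>25$ and $0<\xi<1$. There is a lattice $\Lambda\subseteq\R^d$ such that
every Euclidean ball $B$, with any center, that satisfies
$\vol(B)/\det\Lambda\ge2^{119}\xi^{-13}d^3$ contains between
$(1-\xi)\vol(B)/\det\Lambda$ and $(1+\xi)\vol(B)/\det\Lambda$ points of
$\Lambda$.
\end{theorem}

\begin{lemma}\label{lem:approx}
For large $d$ there are an ellipsoid $K=-K\subseteq[-2^{d^2},2^{d^2}]^d$, a
compact set $\Sigma=-\Sigma$ in the interior of $K$, and distributions
$(\nu_x)_{x\in\R^d}$ that satisfy {\rm(P1)} and have the following properties.
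\begin{enumerate}[\rm(i)]
\item Every translate of $K$ contains at most $s_d=(4/3)^{d/2+o(d)}$ integer
points.
\item $\supp\nu_x=(x+\Sigma)\cap\Z^d$, and $\nu_x\ge2^{-d}$ on this set.
\item For every triple $(x_j)$ there is a coupling $\rho_0$ of mass $1$ whose
$j$-th marginal lies between $(1-\eps)\nu_{x_j}$ and $(1+\eps)\nu_{x_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Lambda$ from Theorem~\ref{thm:ORW} with $\xi=d^{-4}$. We work with
$\Lambda$ in place of $\Z^d$ and change coordinates at the end. Let $|\cdot|$ be
the Euclidean norm and $\omega=d^{-1/4}$. Let $v(s)$ be the volume of a ball of
squared radius $s$, divided by $\det\Lambda$. Scale $\Lambda$ so that
$v(1-2\omega)=2^{119}d^{55}$. Then the theorem applies to all balls of squared
radius at least $1-2\omega$. Put
\[
\Sigma=\{a\mid1-\omega\le\tfrac34|a|^2\le1+\omega\},\qquad
K=\{a\mid\tfrac34|a|^2\le1+2\omega\},\qquad s(a)=2-\tfrac34|a|^2 .
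\]
Property (i) holds with $s_d=2v(\frac43(1+2\omega))$. Comparing the counts in
the two balls that bound $\Sigma$ shows that every translate of $\Sigma$ meets
$\Lambda$. Let $\nu_x(u)$ be proportional to $v(s(u-x))$ for
$u\in(x+\Sigma)\cap\Lambda$. Then (P1) holds. The weights differ by factors
$e^{O(\omega d)}$, so (ii) follows from (i).

Given a triple $(x_j)$, call a triple $(a_j)$ with $a_j\in\Lambda-x_j$
\emph{good} if all $a_j\in\Sigma$ and $\sum_j|a_j|^2\le4$. Fix
$a_1=a\in\Sigma$ and write $a_2=-a/2+y$, $a_3=-a/2-y$. Then $y$ ranges over a
coset of $\Lambda$, and the last condition becomes $|y|^2\le s(a)$. If
$\frac34|a|^2=1+t$, then $|t|\le\omega$ and
\[
\tfrac34|{-a/2}\pm y|^2=1-\tfrac t2+\tfrac34\bigl(|y|^2-s(a)\mp y\cdot a\bigr).
\]
So every such $y$ with $|y|^2\le s(a)$ gives a good triple, unless
$|y|^2\le s(a)-\omega/3$ or $|y\cdot a|\ge\omega/3$. Since $|a|\le\frac43$, the
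exceptions lie in three balls of squared radius $s(a)-\omega^2/16$, centered at
$0$ and at $\pm\omega a/(4|a|)$. Each of these balls contains at most
$2e^{-\sqrt d/64}v(s(a))$ points of the coset.

Hence the number of good triples with $a_1=a$ is $(1\pm2d^{-4})v(s(a))$. The
same holds in the other two positions. The law of $(x_j+a_j)_j$ for a uniformly
random good triple therefore satisfies (iii).

It remains to choose coordinates. The ball $K$ has radius between $1$ and $2$
and contains at most $2^d$ lattice points. So nonzero lattice vectors have
length at least $2^{-d}$. A reduced basis satisfies
$\prod_i|b_i|\le2^{d(d-1)/4}\det\Lambda$~\cite{LLL}. By Cramer's rule and
Hadamard's inequality, the coordinates of a point of $K$ in this basis have
absolute value at most $2^{d(d-1)/4+d+1}\le2^{d^2}$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:approx} already shows that the exponent in
Theorem~\ref{thm:lower} is sharp. Let $S_x=\supp\nu_x$ for $x\notin\Z^d$ and
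$S_x=\{x\}$ otherwise. Let $F_x(g)$ be the point of
$[\min_{S_x}g,\max_{S_x}g]$ closest to $\frac12$. This rule preserves symmetry.
Suppose that two values $F_1,F_2$ in \eqref{eq:three} are below $\frac12$; then
they are maxima. By (iii), every point of the third stencil can be completed to
the sum $qf$ by points of the first two. So the third value is at least
$1-F_1-F_2$. This rule is neither linear nor continuous, and the rest of the
section removes these defects.
\end{remark}

\subsection{Exact couplings}
The next rounding has a large support. It comes with a cost function that
charges for leaving $x+\Sigma$.

\begin{proposition}\label{prop:block}
Let $d$ be large and $M=2^{6d^2}$. There are a rounding $\mu$ on $\R^d$ and an
even function $c\colon\R^d\to\{0,6,7\}$ with zero set $\Sigma$ such that:
\begin{enumerate}[\rm(i)]
\item $\supp\mu_x$ affinely spans $\R^d$ and lies in $x+[-2M,2M]^d$.
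\end{enumerate}
Moreover, every triple $(x_j)$ has a coupling $\rho$ of the $\mu_{x_j}$ such
that:
\begin{enumerate}[\rm(i)]\setcounter{enumi}{1}
\item any compatible signed measures on the sets $\supp\mu_{x_j}$ are the
marginals of a signed coupling on $\supp\rho$;
\item for $j\ne l$ and $u\in\supp\mu_{x_j}$,
\[
\E_\rho\bigl[c(u_l-x_l)\bigm|u_j=u\bigr]\le\tfrac{55}{56}\,c(u-x_j)+21\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $r=2^{d^2}$, $R=r^2$ and $N=M+R$, so that $M=r^6$. Let $c=0$ on $\Sigma$,
let $c=6$ at the other points of $\ell_\infty$-norm at most
$(1-\frac1{8d})M$, and let $c=7$ elsewhere.

\step{Step 1. The distributions.}
Let $\Phi$ be the law of $(Y_1-Y_2,Y_2-Y_3,Y_3-Y_1)$, where the $Y_j$ are
independent and uniform on $\{1,\dots,M\}^d$. This coupling and its common
marginal $\Gamma$ are given by
\[
\Phi(u_1,u_2,u_3)=\prod_{i=1}^d\frac{(M-\max_j|u_{j,i}|)_+}{M^3},\qquad
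\Gamma(u)=\prod_{i=1}^d\frac{(M-|u_i|)_+}{M^2}.
\]
Let $H_x=r^{-1}M^{-2d}\kappa_N*\beta_x$. Its mass does not depend on $x$, and
$H_x\le3^dr^{-1}M^{-d}$ pointwise. Let $\bar\nu_x$ be the mean of $\nu_x$, put
$x'=x+(x-\bar\nu_x)/(2\eps)$, and let $\mu_x$ be the normalization of
\begin{equation}\label{eq:mu}
\nu_x+2\eps\,\Gamma*\beta_{x'}+\eps H_x .
\end{equation}
Then (P1) holds, and the choice of $x'$ gives (P2). Since
$\|x'-x\|_\infty\le r/(2\eps)\le R-2$, property (i) holds.

\step{Step 2. The coupling.}
Fix a triple $(x_j)$ in $[-1,1]^d$; indices are taken modulo $3$. Put
$\Psi=r^{-1}M^{-2d}\Psi_N*\Xi$, which has the marginals $H_{x_j}$. A shift by a
triple in $Q_R^3$ changes $\Phi$ by at most $dRM^{-2d-1}$ at each point and
keeps its support inside $Q_{N-1}^3$. As $M\ge120d^2R^2r$, we obtain from
\eqref{eq:reservoir} that
\begin{equation}\label{eq:absorb}
|\Theta*\Phi|\le\tfrac12\Psi\quad
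\text{for every signed coupling $\Theta$ on $Q_R^3$ of mass $0$ and norm at
most }60dR .
\end{equation}

Take $\rho_0$ from Lemma~\ref{lem:approx}, and write the $j$-th marginal of
$(1-\eps)\rho_0$ as $\nu_{x_j}-\eps p_j$. Then $p_j$ is a probability
distribution with $p_j\le2\nu_{x_j}$. Let $P_j$ be the coupling in which
$u_j\sim p_j$ and $u_{j+1}\sim\Gamma$ are independent. The $j$-th marginal of
$P_1+P_2+P_3$ is $p_j+\Gamma+\Gamma*\check p_{j+1}$. Put
\[
E_j=2\beta_{x_j'}-\delta_0-\check p_{j+1}.
\]
These signed measures are supported on $Q_R$ and have mass $0$ and norm at most
$4$. They are compatible: the means of the $p_j$ sum to
$\eps^{-1}\sum_j\bar\nu_{x_j}$, which equals $-2\sum_jx_j'$. Let $\Theta$ be the
signed coupling that Lemma~\ref{lem:linear} gives for them. Then
\begin{equation}\label{eq:rho}
(1-\eps)\rho_0+\eps(P_1+P_2+P_3)+\eps(\Psi+\Theta*\Phi)
\end{equation}
has the marginals \eqref{eq:mu}. By \eqref{eq:absorb}, the measure
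$\Psi+\Theta*\Phi$ lies between $\frac12\Psi$ and $\frac32\Psi$. So the
normalization $\rho$ of \eqref{eq:rho} is a coupling, and (P3) holds.

\step{Step 3. Proof of {\rm(ii)}.}
The support of $\rho$ contains every triple in $Q_{N-1}^3$. A point of
$\supp\mu_{x_j}$ outside $Q_{N-1}$ lies in $\supp H_{x_j}$, so it has the form
$w+w'$ with $w\in Q_N$ and $w'\in\supp\beta_{x_j}$. Split $-w$ into two nearly
equal integer halves, and extend $w'$ to a triple in $\supp\Xi$. This places the
point in a triple of $\supp\rho$ whose other entries lie in $Q_{N-1}$. Multiples
of such triples reduce (ii) to measures on $Q_{N-1}$, where
Lemma~\ref{lem:linear} applies.

\step{Step 4. Proof of {\rm(iii)}.}
We compare the weights that the terms of \eqref{eq:rho} give to the event
$u_j=u$. Suppose first that $u$ has cost $c(u-x_j)=0$. The total weight is at
least $\nu_{x_j}(u)\ge2^{-d}$. The terms other than $\rho_0$ contribute at most
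$\eps(2\nu_{x_j}(u)+3M^{-d})\le3\eps\nu_{x_j}(u)$. All costs vanish under
$\rho_0$, so the expected cost of $u_l$ is at most $21\eps$.

Suppose now that $u$ has positive cost. Then $\rho_0$ and $P_j$ contribute
nothing. Let $h=H_{x_j}(u)$. Let $a$ be the weight under $P_l$, for which $u_l$
has cost $0$, and let $a'$ be the weight under the remaining $P_i$. Then
$\{a,a'\}=\{\Gamma(u),(\Gamma*\check p_{j+1})(u)\}$. Apply \eqref{eq:absorb} to
a signed coupling of norm at most $2$ with $j$-th marginal
$\check p_{j+1}-\delta_0$, and take marginals. This gives $|a-a'|\le h/2$.
Omitting the factor $\eps$, the total weight is thus at most
$a+a'+\frac32h\le2a+2h$.

Under $\Psi$, condition on $u_j=u$ and on the triple drawn from $\Xi$. Each
coordinate of $u_l$ is then uniform on at least $N+1$ integers in
$[-N-1,N+1]$. At most $M/(2d)$ of them are farther than $(1-\frac1{8d})M$ from
the corresponding coordinate of $x_l$. So $u_l$ has cost at most $6$ with
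probability at least $\frac12$.

In \eqref{eq:rho}, the event that $u_l$ has cost at most $6$ therefore has
weight at least $a+h/4$, which is at least $\frac18$ of the total. The expected
cost is at most $7-\frac18=\frac{55}{56}\cdot7$, as required when $u$ has cost
$7$. If $u$ has cost $6$, then $\Gamma(u)\ge(16dM)^{-d}\ge2h$, and so $a\ge h$.
In this case $u_l$ has cost $0$ with probability at least $\frac14$, and the
expected cost is at most $\frac{21}4\le\frac{55}{56}\cdot6$.
\end{proof}

\subsection{Products and truncation}
Fix a large $d$ and an integer $m>12$ with
$\Sigma+[-6/m,6/m]^d\subseteq K$. Up to integer translations there are finitely
many triples in $\frac1m\Z^d$. For each of them, fix a coupling as in
Proposition~\ref{prop:block}. Constants in this subsection depend on $d$ and
$m$, but not on $n$.

For $x=(x^1,\dots,x^n)\in\frac1m\Z^{nd}$, let $\mu_x$ be the product of the
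$\mu_{x^i}$. For a triple $(x_j)$ of such points, let $\rho$ be the product of
the fixed couplings. Consider $e=(e_1,e_2,e_3)$, where $e_j$ is a real function
on $\supp\mu_{x_j}$. We call $e$ \emph{compatible} if the measures
$e_j\mu_{x_j}$ are compatible. A function $g$ on $\supp\rho$ \emph{lifts} $e$ if
$g\rho$ has these marginals, that is, if $\E_\rho[g\mid u_j]=e_j(u_j)$ for all
$j$. Functions carry the maximum norm.

\begin{lemma}\label{lem:lift}
There is a linear operator $\mathcal L$ of norm $O(n^2)$ that sends every
compatible $e$ to a lift of $e$.
\end{lemma}

\begin{proof}
For $n=1$, this follows from Proposition~\ref{prop:block}(ii) and the finiteness
of the number of triples. For $n=1$ and $j\ne l$, there is also a linear
operator $A_{jl}$ of norm $O(1)$ that sends a function $e_j$ of mean zero to a
function $g$ with $\E[g\mid u_j]=e_j$ and $\E[g\mid u_l]=0$. Indeed, put
$e_l=0$, use Proposition~\ref{prop:block}(i) to choose a compatible third
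function, and lift.

For general $n$ we use a truncated Hoeffding decomposition~\cite{H48}. Let
$\E_i$ average over block $i$. Expand $\prod_i(\E_i+(I-\E_i))$ and group the
terms by their first two factors of the form $I-\E_i$. This gives
\[
I=\prod_p\E_p+\sum_i(I-\E_i)\prod_{p\ne i}\E_p
+\sum_{i<i'}(I-\E_i)(I-\E_{i'})\prod_{p<i',\,p\ne i}\E_p .
\]
Apply this identity to each $e_j$. The three constant terms are equal, and the
same constant lifts them. The three terms with a single index $i$ depend only on
block $i$ and have mean zero. Their first moments in that block are
$\E[e_ju_j^i]-\E[e_j]\,x_j^i$, which sum to zero over $j$. So they are lifted by
the case $n=1$.

A term of $e_j$ with two indices $i<i'$ has norm at most $4\|e_j\|_\infty$. It
has mean zero in block $i$ when the other blocks are fixed, and likewise in
block $i'$. Let $\{j,l,l'\}=\{1,2,3\}$. Apply $A_{jl}$ in block $i$ and
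$A_{jl'}$ in block $i'$, treating the other blocks of $u_j$ as parameters. The
blocks are independent, so the conditional expectation of the result given $u_j$
is the original term. Given $u_l$ it vanishes because of block $i$, and given
$u_{l'}$ it vanishes because of block $i'$. The sum of these $O(n^2)$ lifts
defines $\mathcal Le$.
\end{proof}

Put $b=56\cdot42\,\eps$ and
\[
\Omega_x=\Bigl\{u\in\supp\mu_x\Bigm|\sum_{i=1}^nc(u^i-x^i)\le bn\Bigr\}.
\]

\begin{proposition}\label{prop:trunc}
For all large $n$ there is a rounding $\mu'$ on $\frac1m\Z^{nd}$ with
$\supp\mu'_x\subseteq\Omega_x$.
\end{proposition}

\begin{proof}
\emph{Step 1. Concentration.}
Let $j\neq l$ and $u\in\Omega_{x_j}$. Given $u_j=u$, the total cost of $u_l$ is
a sum of $n$ independent variables in $[0,7]$. By
Proposition~\ref{prop:block}(iii), its mean is at most
$\frac{55}{56}bn+21\eps n=bn-21\eps n$. Hoeffding's inequality~\cite{H63} bounds
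the probability of exceeding the mean by $z$ by $e^{-2z^2/(49n)}$. Hence
\begin{equation}\label{eq:stay}
\rho\bigl(u_l\notin\Omega_{x_l}\bigm|u_j=u\bigr)\le\tau:=e^{-18\eps^2n}
\qquad\text{for every }u\in\Omega_{x_j}.
\end{equation}
Averaging (iii) over $u$ shows that in each block the largest of the three
expected costs is at most $56\cdot21\eps=b/2$. So also
$\mu_x(\Omega_x)\ge1-\tau$ for every $x$.

\step{Step 2. The distributions.}
Consider the Gram matrix, under $\mu_x$, of the constant $1$ and the coordinates
of $u-x$. It is block diagonal. By Proposition~\ref{prop:block}(i), its
eigenvalues are bounded below by a positive constant. Restricting $\mu_x$ to
$\Omega_x$ changes it by $O(n\tau)$ in spectral norm. So for large $n$ there is
a unique affine function $\ell_x$ for which
\[
\mu'_x=(1+\ell_x)\,1_{\Omega_x}\,\mu_x
\]
has mass $1$ and mean $x$, and $|\ell_x|=O(n^2\tau)$ on $\Omega_x$. Thus
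$\mu_x'$ is a probability distribution that satisfies (P2). Uniqueness of
$\ell_x$ gives (P1).

\step{Step 3. The couplings.}
Fix a triple $(x_j)$, and let $\Omega$ be the event that $u_j\in\Omega_{x_j}$
for all $j$. Let $\mathcal V$ be the space of compatible $e$ such that each
$e_j$ vanishes outside $\Omega_{x_j}$. For $e\in\mathcal V$, let $\mathcal Me$
consist of the densities of the marginals of $1_\Omega(\mathcal Le)\rho$ with
respect to the $\mu_{x_j}$. Marginals of a signed coupling are compatible, so
$\mathcal M$ maps $\mathcal V$ to itself. By \eqref{eq:stay},
$\|\mathcal M-I\|\le2\tau\|\mathcal L\|\le\frac12$ for large $n$. Hence
$\mathcal M$ is invertible and $\|\mathcal M^{-1}\|\le2$.

Let $e^0_j\mu_{x_j}$ be $\mu'_{x_j}$ minus the $j$-th marginal of
$1_\Omega\rho$. Then $e^0\in\mathcal V$, and $\|e^0\|_\infty=O(n^2\tau)$ by
\eqref{eq:stay} and Step~2. The signed coupling
\[
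1_\Omega\,(1+\mathcal L\mathcal M^{-1}e^0)\,\rho
\]
has the marginals $\mu'_{x_j}$. It is nonnegative for large $n$, because
$\|\mathcal L\mathcal M^{-1}e^0\|_\infty=O(n^4\tau)$ uniformly in the triple.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $s(k)$ be the least value of $\max_x|\supp\tilde\mu_x|$ over all continuous
piecewise linear interpolating roundings $\tilde\mu$ on $\R^k$. It is finite by
Proposition~\ref{prop:PL}. By Lemma~\ref{lem:roundrule}, it suffices to show
that $\limsup_ks(k)^{1/k}\le\sqrt{4/3}$.

Fix $d$ and $m$ as above, and write a large $k$ as $nd+k'$ with $0\le k'<d$.
Take the product of $\mu'$ with the multi-affine rounding on $\frac1m\Z^{k'}$,
pin it, and compose it with the rounding $\lambda$ of
Proposition~\ref{prop:PL}. The result $\tilde\mu$ is a continuous piecewise
linear interpolating rounding on $\R^k$.

The distribution $\tilde\mu_x$ mixes the distributions at the points
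$y\in\frac1m\Z^k$ with $\|y-x\|_\infty\le6/m$. At most one such $y$ is integral,
and it contributes one support point. For any other support point $u$, the
definition of $\Omega_y$ shows that all but at most $bn$ blocks satisfy
$u^i\in y^i+\Sigma\subseteq x^i+K$. The remaining blocks lie within distance
$2M+1$ of $x^i$, and each of the last $k'$ coordinates takes at most three
values. Therefore
\[
s(k)\le1+3^d\,2^n\,s_d^{\,n}\,(4M+3)^{dbn},\qquad\text{and so}\qquad
\limsup_{k\to\infty}s(k)^{1/k}\le(2s_d)^{1/d}(4M+3)^b .
\]
Now let $d\to\infty$. The first factor tends to $\sqrt{4/3}$. The second tends
to $1$, because $b=O(d^{-3})$ and $\log M=O(d^2)$. \qed

\medskip
The construction is asymptotic, and we do not claim that it improves on the
product schemes for small $k$. The lower bound, for its part, uses that the
stencil is chosen before the data are seen.

\begin{openquestion}
Does the exponent in Theorem~\ref{thm:lower} change if a rule may choose the
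grid values that it reads adaptively?
\end{openquestion}

\end{document}
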